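\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{PAC Bounds from Verified Regions:\\ A Counterexample and a Short Proof of a Corrected Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Formal verification can establish that a neural network incurs no loss on a region of its input space. The main theorem of Walker and Lomuscio (2024) asserts that a region of any positive mass $p$ shrinks the radius of the usual Probably Approximately Correct (PAC) bound. That theorem cannot be proved at full strength because it is false: a distribution on two points violates it at every sample size.

We give short, self-contained proofs of two replacements. First, the claimed radius, and indeed a smaller one, is valid for every $p$ once a single observable term of mean zero is added to the evaluated error. Second, the unaltered statement holds for all problems, sample sizes and confidence levels exactly when $p=0$ or $p\geq p_*=0.8375\ldots$, the largest root of $4p(1-p^2)=1$. It also holds for every $p$ if the true error is at most $14.6\%$ of the maximum loss.
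\end{abstract}

\section{Introduction}

Testing and verification supply different kinds of evidence about a neural network. A test sample estimates the error of the network up to random fluctuation, while a verifier settles its behaviour with certainty on part of the input space. A PAC bound turns the first kind of evidence into a statement that, with high probability,
$$\text{true error}\leq\text{evaluated error}+\text{radius}.$$
It is natural to ask whether the second kind can reduce the radius.

Walker and Lomuscio \cite[Theorem 2]{wl} give a reduced radius in closed form, depending on the probability mass of the verified region. Their statement is false, so no proof of it as written is possible. The obstacle is that the number of test points falling in the verified region is itself random. When unusually many fall there, the evaluated error is unusually low.

In this paper we show that compensating for this one effect is enough. Their radius is valid in the bound
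$$\text{true error}\leq\text{evaluated error}+\frac{\text{maximum loss}}{2}\,(\text{observed mass}-\text{true mass})+\text{radius},$$
where both masses refer to the verified region. The proof is simpler than the argument in \cite{wl}: it amounts to bounding one second derivative, and it needs neither Hoeffding's lemma nor a decomposition over the number of verified test points. A second calculation of the same kind proves the original statement for every mass at which it is true.

We discuss earlier work next. Section \ref{sec:prelim} fixes the setting. Section \ref{sec:main} contains the counterexample, the corrected bound and the exact range of the original bound, and Section \ref{sec:conclusion} concludes.

\subsection{Related Work}

The problem and the radius studied here are from \cite{wl}. We know of no other proof or earlier correction of their theorem. Formal methods are also used to bound generalisation in \cite{ew}, where the verified property is the stability of the training algorithm rather than the loss of a fixed network on a region.

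Our tools are classical. Bounding an exponential by its chord and applying Markov's inequality is the method of Hoeffding \cite{hoeffding}. The lower-tail estimate behind the positive half of Theorem \ref{thm:range} is also known: see \cite{okamoto} for binomial variables, \cite[Theorem 1]{hoeffding} for bounded variables, and \cite[Lemma 5]{bk} for the moment generating function. We prove the case we need by the standard change of measure used in \cite[Lemma 2.2]{blm}. What Theorem \ref{thm:range} adds is that this estimate determines exactly the masses for which the claim of \cite{wl} holds.

The added term in Theorem \ref{thm:corrected} is a control variate with a preassigned coefficient, a familiar device in survey sampling \cite[Chapter 7]{cochran}. It reduces the problem to distributions on $\{-1,0,1\}$, whose optimal sub-Gaussian constants are characterised by Atouani, Marchal and Arbel \cite{ama}. The expression for the second derivative in our proof appears in their Section 3.2. We need only an estimate in terms of the central mass, so we can avoid their case analysis.

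\section{Preliminaries}\label{sec:prelim}

\subsection{PAC Bounds}

Let $\mathcal{D}$ be a distribution on $\mathcal{Z}=\mathcal{X}\times\mathcal{Y}$, and let $S=(z_1,\dots,z_m)$ consist of $m\geq1$ independent draws from $\mathcal{D}$. As in \cite{wl}, the network $h_{\mathbf{w}}$ is chosen independently of $S$. We regard it as fixed and omit $\mathbf{w}$ from the notation. Its loss at $z$ is $l_z\in[0,C]$, where $C>0$, and its true and evaluated errors are
$$R=\mathbb{E}_{z\sim\mathcal{D}}(l_z),\qquad \hat{R}=\frac1m\sum_{i=1}^m l_{z_i}.$$
Throughout, $\delta\in(0,1)$ and $L=\log(1/\delta)$. The baseline is Hoeffding's inequality \cite{hoeffding},
\begin{equation}\label{eq:hoeffding}
\mathbb{P}\left(R\leq\hat{R}+C\sqrt{\frac{L}{2m}}\right)\geq1-\delta,
\end{equation}
which we quote only for comparison.

\subsection{Verification}

A verified region is a measurable set $\Delta\subseteq\mathcal{Z}$, chosen independently of $S$, such that $l_z=0$ for all $z\in\Delta$. We write
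$$p=\mathbb{P}_{z\sim\mathcal{D}}(z\in\Delta),\qquad q=1-p,\qquad \hat{p}=\frac1m\sum_{i=1}^m\mathbf{1}_\Delta(z_i).$$
In \cite{wl} the mass $p$ is denoted $p_\Delta$ and assumed known, and probabilities are written as conditional on $l_\Delta(\mathbf{w})=0$. Since neither the network nor the region depends on $S$, this conditioning leaves the law of $S$ unchanged. We treat it as a standing hypothesis.

\section{Correcting the PAC Bound for a Verified Region}\label{sec:main}

We begin by stating the claim of \cite{wl} and refuting it in Theorem \ref{thm:false}. Theorem \ref{thm:corrected} recovers the claimed radius for all masses, and Theorem \ref{thm:range} determines when no correction is needed. We then turn to confidence and compare the bounds.

\subsection{Problem Formalisation}

Theorem 2 of \cite{wl} asserts that, for all $m$, $p$ and $\delta$,
\begin{equation}\label{eq:claim}
\mathbb{P}\left(R\leq\hat{R}+CB\right)\geq1-\delta,\qquad
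B=\sqrt{\frac12\log\left(\frac{q+\sqrt{q^2+4\delta^{1/m}p}}{2\delta^{1/m}}\right)}.
\end{equation}
The formula says that $e^{2B^2}$ is the positive root of $\delta^{1/m}x^2=qx+p$. Equivalently,
\begin{equation}\label{eq:f}
f(B)=\delta^{1/m},\qquad\text{where } f(s)=qe^{-2s^2}+pe^{-4s^2}
\end{equation}
decreases strictly from $1$ to $0$ on $[0,\infty)$. Convexity of the exponential gives $f(s)\geq e^{-2(1+p)s^2}$, and therefore
\begin{equation}\label{eq:b}
B\geq b:=\sqrt{\frac{L}{2(1+p)m}}.
\end{equation}
Any bound proved with the simpler radius $Cb$ thus holds with $CB$ as well.

\begin{theorem}\label{thm:false}
For every $m\geq1$, the claim \eqref{eq:claim} fails for some problem with $p=\frac12$ and $\delta=0.49^m$.
\end{theorem}

\begin{proof}
Let $\mathcal{D}$ be uniform on two points with different features and different labels. Take a constant network that classifies the first point correctly, use the $0$-$1$ loss with $C=1$, and let $\Delta$ consist of the first point. Then $p=R=\frac12$. Since
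$$f\left(\tfrac12\right)=\tfrac12\left(e^{-1/2}+e^{-1}\right)=0.4872\ldots<0.49=f(B),$$
we have $B<\frac12$. Hence $R>\hat{R}+B$ whenever the whole sample lies in $\Delta$. This happens with probability $0.5^m>\delta$.
\end{proof}

The claim also fails at the customary level $\delta=0.05$. Give the two points masses $\frac38$ and $\frac58$, and take $m=3$. Then $f(\frac58)^3<0.049$, so $B<\frac58=R$, while $\hat{R}=0$ with probability $\frac{27}{512}>0.05$.

The error in \cite{wl} is in the first display of the proof, where the points in $\Delta$ are removed from the sum $\sum_i(R-l_{z_i})$. Each such point contributes $R$ to that sum, not $0$. In the example of Theorem \ref{thm:false} with $m=1$, the display reads $\cosh(t/2)\leq\frac12(1+e^{t^2/8})$. This is false for small $t>0$, as the coefficients of $t^2$ on the two sides are $\frac18$ and $\frac1{16}$.

\subsection{Recovering Bound Tightness}

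Define the corrected evaluated error by
$$\tilde{R}=\hat{R}+\frac{C}{2}(\hat{p}-p).$$
Like $\hat{R}$, it has mean $R$. It can be computed from the sample, the verified region and the mass $p$ that already appears in \eqref{eq:claim}.

\begin{theorem}\label{thm:corrected}
For all $m\geq1$, $p\in[0,1]$ and $\delta\in(0,1)$,
$$\mathbb{P}\left(R\leq\tilde{R}+C\sqrt{\frac{\log(1/\delta)}{2(1+p)m}}\right)\geq1-\delta.$$
In particular, \eqref{eq:claim} holds with $\tilde{R}$ in place of $\hat{R}$.
\end{theorem}

\begin{proof}
Let $U(z)=1-\mathbf{1}_\Delta(z)-2l_z/C$, with mean $a$ and sample mean $\bar{U}$, so that $R-\tilde{R}=\frac C2(\bar{U}-a)$. The function $U$ vanishes on $\Delta$ and lies in $[-1,1]$ elsewhere, so $|a|\leq q$. By convexity, $e^{tu}\leq\cosh t+u\sinh t$ for $|u|\leq1$. Applying this outside $\Delta$ gives
$$\mathbb{E}\left(e^{tU}\right)\leq p+g(t),\qquad g(t)=q\cosh t+a\sinh t\geq0.$$
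We have $g''=g$, and $d:=g^2-(g')^2$ is the constant $q^2-a^2$. As $d\leq g^2$ and $d\leq q^2$, also $d\leq qg$. Hence
$$(1+p)(pg+d)\leq(1+p)pg+g^2+pqg=2pg+g^2\leq(p+g)^2.$$
The function $\psi=\log(p+g)$ therefore satisfies $\psi(0)=0$, $\psi'(0)=a$ and
$$\psi''=\frac{pg+d}{(p+g)^2}\leq\frac1{1+p}.$$
By Lemma \ref{lem:markov},\footnote{Lemma \ref{lem:markov} is Taylor's theorem followed by Markov's inequality. It is proved in Section \ref{sec:lemma}.} with probability at least $1-\delta$ we have $\bar{U}-a\leq2b$, that is, $R\leq\tilde{R}+Cb$. The last assertion follows from \eqref{eq:b}.
\end{proof}

In words, a verified region of mass $p$ reduces the radius as much as enlarging the sample by the factor $1+p$ would. At $p=0$ the correction vanishes almost surely, and the argument is a complete proof of \eqref{eq:hoeffding}.

We now return to the unaltered claim. Since the loss vanishes on $\Delta$, we always have $R\leq Cq$. It costs nothing to allow a general upper bound $R\leq C\rho$, and we write
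$$v(\rho)=\max_{0\leq u\leq\rho}u(1-u).$$

\begin{theorem}\label{thm:range}
Fix $p\in[0,1]$ and $\rho\in[0,q]$. The claim \eqref{eq:claim} holds for all $m$, all $\delta$ and all problems with verified mass $p$ and $R\leq C\rho$ if and only if
\begin{equation}\label{eq:condition}
4(1+p)\,v(\rho)\leq1.
\end{equation}
In that case it also holds with $b$ in place of $B$. In particular, with no restriction on $R$, it holds if and only if $p=0$ or $p\geq p_*$, where $p_*=0.8375\ldots$ is the largest root of $4p(1-p^2)=1$.
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:condition} holds. Put $X=l_z/C$ and $\psi(t)=\log\mathbb{E}(e^{-tX})$. Let $\mathbb{E}_t$ denote expectation under the probability density $e^{-tX-\psi(t)}$ with respect to $\mathcal{D}$, and let $u(t)=\mathbb{E}_t(X)$. As $X$ is bounded, we may differentiate under the expectation to get
$$\psi'=-u,\qquad\psi''=\mathbb{E}_t(X^2)-u^2\geq0.$$
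Thus $u$ is non-increasing, and $0\leq u(t)\leq R/C\leq\rho$ for $t\geq0$. Since $X^2\leq X$, for these $t$ we have
$$\psi''\leq u(1-u)\leq v(\rho)\leq\frac1{4(1+p)}.$$
Lemma \ref{lem:markov}, applied to $-X$, gives $R\leq\hat{R}+Cb\leq\hat{R}+CB$ with probability at least $1-\delta$.

Conversely, suppose that $\kappa:=4(1+p)\mu(1-\mu)>1$ for some $\mu\in[0,\rho]$. Take three points with masses $p$, $\mu$, $q-\mu$ and losses $0$, $C$, $0$, and let $\Delta$ consist of the first. Then $R=C\mu$, and $m\hat{R}/C$ is binomial with parameters $m$ and $\mu$. Fix $\delta$ and let $m\to\infty$. From \eqref{eq:f} and $\log f(s)=-2(1+p)s^2+O(s^4)$ we obtain $B\to0$ and $mB^2\to L/(2(1+p))$. The central limit theorem then gives
$$\mathbb{P}\left(R>\hat{R}+CB\right)\longrightarrow\Phi\left(-\sqrt{2L/\kappa}\right),$$
where $\Phi$ is the standard normal distribution function. Since $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$ and $\kappa>1$, this limit exceeds $e^{-L}=\delta$ when $\delta$ is small enough. For such $\delta$, the claim fails for all large $m$.

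Finally, take $\rho=q$. For $p\leq\frac12$ we have $v(q)=\frac14$, so \eqref{eq:condition} holds exactly when $p=0$. For $p\geq\frac12$ it reads $4p(1-p^2)\leq1$. The left side is concave on $[\frac12,1]$, with values $\frac32$ and $0$ at the endpoints, so the inequality holds exactly on $[p_*,1]$.
\end{proof}

For accurate networks the original claim survives at every mass. The number $\rho_0=(2-\sqrt2)/4=0.1464\ldots$ has $v(\rho_0)=\frac18$, so $\rho=\min(\rho_0,q)$ always satisfies \eqref{eq:condition}. Hence \eqref{eq:claim} holds whenever $R\leq C\rho_0$.

\subsection{Recovering Bound Confidence}

Theorem 3 of \cite{wl} keeps the radius of \eqref{eq:hoeffding} and claims a smaller failure probability, which for $m=1$ is $q\delta$. This too is false. In the two-point example of Theorem \ref{thm:false}, take $m=1$ and $\delta=\frac23$. The radius is $\sqrt{\log(3/2)/2}<\frac12$, so the bound fails with probability $\frac12$, whereas $q\delta=\frac13$. The same correction yields a valid statement.

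\begin{theorem}\label{thm:confidence}
For all $m\geq1$, $p\in[0,1]$ and $\delta\in(0,1)$,
$$\mathbb{P}\left(R\leq\tilde{R}+C\sqrt{\frac{\log(1/\delta)}{2m}}\right)\geq1-\delta^{1+p}.$$
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:corrected} with $\delta^{1+p}$ in place of $\delta$.
\end{proof}

\subsection{Evaluation of Results}

Table \ref{tab:radii} expresses each radius as a multiple $c$ of the radius in \eqref{eq:hoeffding}. With $\tilde{R}$, Theorem \ref{thm:corrected} permits $c=1/\sqrt{1+p}$. With $\hat{R}$, the least multiple valid for all $m$, all $\delta$ and all problems of verified mass $p<1$ is $c=2\sqrt{v(q)}$. This follows from the two halves of the proof of Theorem \ref{thm:range}, on replacing $1+p$ by $c^{-2}$ and both $b$ and $B$ by $c\sqrt{L/(2m)}$.

\begin{table}[ht]
\centering
\caption{Valid radii as multiples of the Hoeffding radius, to three decimal places.}
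\label{tab:radii}
\begin{tabular}{|l|l|l|}
\hline
$p$ & With $\tilde{R}$ (Theorem \ref{thm:corrected}) & With $\hat{R}$ (least multiple)\\
\hline
$0.10$ & $0.953$ & $1$\\
$0.25$ & $0.894$ & $1$\\
$0.50$ & $0.816$ & $1$\\
$0.75$ & $0.756$ & $0.866$\\
$p_*$ & $0.738$ & $0.738$\\
$0.95$ & $0.716$ & $0.436$\\
\hline
\end{tabular}
\end{table}

Without the correction, verifying up to half of the probability mass does not improve the worst-case constant at all. With it, every positive mass does. Beyond $p_*$, the uncorrected error has the smaller of the two radii.

\section{Conclusion}\label{sec:conclusion}

As a guarantee over all problems, sample sizes and confidence levels, the main theorem of \cite{wl} fails for every verified mass in $(0,p_*)$ and holds for all other masses. Its radius is nevertheless attainable at every mass, provided that the evaluated error is adjusted for how often the sample meets the verified region. Each of the two positive results follows from one bound on a second derivative and Markov's inequality.

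\subsection{Future Work}

We chose the coefficient $C/2$ and the constant $1/(1+p)$ because they reach the radius of \cite{wl} with a short proof, and we do not claim that they are optimal. It would also be of interest to treat regions built around the points of $S$ itself, which the independence assumption excludes.

\section{Appendix}

\subsection{Using an Estimate of $p$}

Suppose that $p$ is unknown, but that a statistic $p_L\in[0,1]$ satisfies $\mathbb{P}(p_L\leq p)\geq1-\alpha$. For fixed $\hat{R}$ and $\hat{p}$, the upper bound in Theorem \ref{thm:corrected} is decreasing in $p$. A union bound therefore gives
$$\mathbb{P}\left(R\leq\hat{R}+\frac C2(\hat{p}-p_L)+C\sqrt{\frac{\log(1/\delta)}{2(1+p_L)m}}\right)\geq1-\delta-\alpha.$$
The correction grows by $\frac C2(p-p_L)$, so this is useful when $p$ can be estimated accurately, for instance from a separate and much larger sample.

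\subsection{Supporting Lemma}\label{sec:lemma}

The following is the usual final step of the Chernoff method.

\begin{lemma}\label{lem:markov}
Let $\bar{U}$ be the mean of $m$ independent copies of a bounded random variable $U$ with mean $a$, and let $\sigma>0$. Suppose that $\psi$ is twice continuously differentiable, with $\psi(0)=0$ and $\psi'(0)=a$, and that $\mathbb{E}(e^{tU})\leq e^{\psi(t)}$ and $\psi''(t)\leq\sigma^2$ for all $t\geq0$. Then
$$\mathbb{P}\left(\bar{U}-a>\sigma\sqrt{\frac{2\log(1/\delta)}{m}}\right)\leq\delta.$$
\end{lemma}

\begin{proof}
Taylor's theorem gives $\psi(t)\leq at+\sigma^2t^2/2$ for $t\geq0$. For $s>0$ and $t=s/\sigma^2$, Markov's inequality and independence give
$$\mathbb{P}\left(\bar{U}-a>s\right)\leq e^{m(\psi(t)-at-st)}\leq e^{-ms^2/(2\sigma^2)}.$$
Take $s=\sigma\sqrt{2\log(1/\delta)/m}$.
\end{proof}

\end{document}
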